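# Antiderivatives of cyclically monotone operators and exact quadratic transport for integer data: almost linear time in the plane, subquadratic time in every fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rockafellar's formula gives every cyclically monotone operator a convex antiderivative. Bauschke, Lucet and Wang derived from it a method that commutes with Fenchel conjugation. We study the cost of computing these antiderivatives from $N$ data points whose coordinates are integers of $O(\log N)$ bits.

In the plane, we test cyclic monotonicity and compute exactly any one Rockafellar function, or the maximum of all of them, in deterministic time $N^{1+o(1)}$. Within the same bound we solve exactly the quadratic optimal transport problem between two arbitrary planar sets of such points, with integer masses of $O(\log N)$ bits. In any fixed dimension $d$, the time is $O(N^{2-2/(\lceil d/2\rceil+1)+\varepsilon})$ for every $\varepsilon>0$. Longer integers cost a factor polynomial in their length. The key step is that the matrix of Fenchel–Young gaps is represented, up to a constant factor, by a sparse network.

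**2020 Mathematics Subject Classification:** Primary 47H05, 49Q22; Secondary 52A41, 68U05, 90C35.

**Keywords:** Antiderivative, assignment problem, cyclically monotone operator, Fenchel conjugate, minimum-cost flow, optimal transport, partial conjugate, Rockafellar function.

## 1 Introduction

Throughout, $\mathbb R^d$ is a Euclidean space of fixed dimension, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $A\colon\mathbb R^d\rightrightarrows\mathbb R^d$ have the finite graph $\{(a_i,a_i^*)\mid 1\le i\le N\}$. The *weight* of a chain of indices $i_0,\dots,i_p$, where $p\ge0$, is

$$\sum_{l=0}^{p-1}\langle a_{i_{l+1}}-a_{i_l},a_{i_l}^*\rangle. \tag{1}$$

The operator $A$ is *cyclically monotone* if no closed chain has positive weight. A convex function $f$ is an *antiderivative* of $A$ if $a_i^*\in\partial f(a_i)$ for every $i$.

Suppose that $A$ is cyclically monotone and that $S$ is a nonempty set of indices. Let $r_j$ be the largest weight of a chain from $S$ to $j$. By Rockafellar's argument [20, Theorem 24.8],

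$$R_{A,S}\colon x\mapsto\max_j\big(r_j+\langle x-a_j,a_j^*\rangle\big) \tag{2}$$

is an antiderivative of $A$. Singletons $S$ give the *Rockafellar functions*, and the full index set gives their maximum $m_A$. Answering a question of Rockafellar, Bauschke, Lucet and Wang [5, Example 4.19] showed that the proximal average

$$\mathfrak m_A:=\Big(\tfrac12(m_A+q)^*+\tfrac12(m_{A^{-1}}^*+q)^*\Big)^*-q,\qquad q:=\tfrac12\|\cdot\|^2, \tag{3}$$

is an antiderivative that satisfies $\mathfrak m_{A^{-1}}=\mathfrak m_A^*$. They were motivated by the efficient representation of convex functions, which suggests the following question.

*How fast can these antiderivatives be found? And how fast can the operator itself be found, if one is given the points and the slopes but not the pairing between them?*

The second part is the quadratic optimal transport problem. Points $(x_i)_{i\in I}$ and $(y_j)_{j\in J}$, where $|I|+|J|=N$, carry positive masses $\mu_i$ and $\nu_j$ with equal totals. A *plan* is a nonnegative matrix $\pi$ with row sums $\mu_i$ and column sums $\nu_j$. A plan is *optimal* if it minimizes $\sum\pi_{ij}\|x_i-y_j\|^2$ or, equivalently, maximizes $\sum\pi_{ij}\langle x_i,y_j\rangle$. This happens exactly when its support is cyclically monotone.

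Both problems are linear programs involving all pairs of points; for antiderivatives, see Lambert et al. [15]. The recursion in [5, Proposition 2.3] takes $O(N^3)$ arithmetic operations. For polynomially bounded integers, the flow algorithms of [6, 8] take time $N^{2+o(1)}$. The best earlier bounds known to us for arbitrary planar point sets are the following, up to logarithmic factors.

- Exact transport with general masses takes time $N^2$, by Agarwal, Chang and Xiao [1].
- Exact transport with unit masses and bounded integer coordinates takes time $N^{3/2+\varepsilon}$, by Sharathkumar and Agarwal [21].
- A $(1+\varepsilon)$-approximation with unit masses takes time $N^{5/4}$ for fixed $\varepsilon$, by Lahn and Raghvendra [14].

For polynomially bounded integer coordinates and masses, we solve both problems exactly in time $N^{1+o(1)}$ in the plane. In dimension $d$, the time is $O(N^{\omega_d+\varepsilon})$, where

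$$\omega_d:=2-\frac{2}{\lceil d/2\rceil+1}. \tag{4}$$

Thus $\omega_2=1$ and $\omega_3=\omega_4=4/3$. Nothing is assumed about the distribution of the points. The exponent (4) is the one obtained in [2] for finding just the closest pair between two point sets.

The proof has two parts. First, we approximate the matrix of Fenchel–Young gaps within a constant factor by a sparse network. Second, we show that one minimum-cost flow computation in this network removes a constant fraction of the duality gap. The first part is the main new ingredient.

Several ideas come from earlier work. Conjugating one variable at a time is classical [20, Section 33]. It underlies Lucet's algorithm [16] and the transport networks of Auricchio et al. [4], both designed for grids. Compressing a flow problem by complete bipartite subgraphs is due to Feder and Motwani [10], and Cabello et al. [7] combined it with almost linear flow algorithms for geometric bottleneck problems. Repeated approximation of reduced costs is known for shortest paths [13], and a related boosting principle is known for transshipment [22]. Our subdivision step follows Clarkson [9] and Matoušek [17].

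The paper is organized as follows. Section 2 introduces gap matrices and their covers, and treats the plane (Theorem 2.6). Section 3 treats every dimension (Theorem 3.5). Section 4 contains the main result on transport (Theorem 4.4). In Section 5 we compute antiderivatives (Theorem 5.1) and relate the exponent to the closest pair problem (Proposition 5.3).

We write $\Delta\ge\max\{N,2\}$ for a bound on the absolute values of all input coordinates and on the total mass, and we set $L:=\log_2\Delta$. All algorithms are deterministic and run on a random access machine. The symbol $O^*(T)$ stands for $O(T\cdot L^C)$ with a constant $C$, so it absorbs the cost of arithmetic on numbers of $O(L)$ bits. Constants may depend on $d$ and $\varepsilon$.

## 2 Gap matrices and the partial conjugate

**Definition 2.1** *Let $d\in\{0,1,\dots\}$. A gap matrix of dimension $d$ is a matrix of the form*

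$$c_{ij}=u_i+v_j-\langle x_i,y_j\rangle\qquad(i\in I,\ j\in J) \tag{5}$$

*with nonnegative entries, where $x_i,y_j\in\mathbb R^d$ and $u_i,v_j\in\mathbb R$.*

If $u_i=f(x_i)$ and $v_j=f^*(y_j)$, then $c_{ij}$ is the gap in the Fenchel–Young inequality. A gap matrix is always stored through its *data* $(x_i,u_i)$ and $(y_j,v_j)$. We assume that these are rational numbers of $O(L)$ bits and that $|I|,|J|\le N$. Submatrices and transposes of gap matrices are gap matrices of the same dimension.

**Definition 2.2** *A block is a set $I'\times J'\subseteq I\times J$. Let $t\ge0$ and $\kappa\ge1$. A $(t,\kappa)$-cover of $c$ is a family of blocks whose union $U$ satisfies*

$$\{(i,j)\mid c_{ij}\le t\}\subseteq U\subseteq\{(i,j)\mid c_{ij}\le\kappa t\}. \tag{6}$$

*The size of a family of blocks is the sum of the numbers $|I'|+|J'|$.*

Thresholds $t$ are also rational numbers of $O(L)$ bits.

**Example 2.3** Let $x_i=(i,0)$, $y_j=(0,j)$ and $u_i=v_j=0$ for $1\le i,j\le N$. Then $c=0$, so every cover contains all $N^2$ pairs. A single block, of size $2N$, suffices.

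For the rest of this section $d=2$, and we write $x_i=(x_{i1},x_{i2})$ and $y_j=(y_{j1},y_{j2})$. Let $Y$ be the smallest interval containing all $y_{j2}$, and set

$$f(x):=\max_j\big(\langle x,y_j\rangle-v_j\big),\qquad K(\xi,\eta):=\inf_{z\in\mathbb R}\big(f(\xi,z)-z\eta\big). \tag{7}$$

Thus $-K$ is the conjugate of $f$ in its second variable. If $\eta\in Y$, the function of $z$ in (7) has a piece of nonpositive slope and a piece of nonnegative slope. Hence $K$ is finite on $\mathbb R\times Y$.

**Proposition 2.4 (splitting)** *Let $c$ be a gap matrix of dimension $2$. Define $\alpha_i\colon Y\to\mathbb R$ and $\beta_j\colon\mathbb R\to\mathbb R$ by*

$$\alpha_i(\eta):=u_i-x_{i2}\eta-K(x_{i1},\eta),\qquad\beta_j(\xi):=v_j-\xi y_{j1}+K(\xi,y_{j2}). \tag{8}$$

*These functions are convex and nonnegative, and*

$$c_{ij}=\alpha_i(y_{j2})+\beta_j(x_{i1}). \tag{9}$$

*Proof.* The terms $K(x_{i1},y_{j2})$ cancel, which gives (9). The function $K$ is concave in $\eta$, being an infimum of affine functions. It is convex in $\xi$, being a marginal of a convex function of $(\xi,z)$. So $\alpha_i$ and $\beta_j$ are convex.

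Since $c\ge0$, we have $f(x_i)\le u_i$. Taking $z=x_{i2}$ in (7) yields $K(x_{i1},\eta)\le u_i-x_{i2}\eta$, that is, $\alpha_i\ge0$. Finally, $f(\xi,z)-zy_{j2}\ge\xi y_{j1}-v_j$ for every $z$, and hence $\beta_j\ge0$. ■

To evaluate $K$, we use point location in a planar power diagram.

**Fact 2.5** (See [3, 12].) *Given $N$ affine functions on $\mathbb R^2$, one can build with $O(N\log N)$ arithmetic operations a data structure that returns, in $O(\log N)$ operations, a function that is largest at a query point.*

**Theorem 2.6** *Let $c$ be a gap matrix of dimension $2$ with integer data, and let $t\ge0$. Then a $(t,2)$-cover of size $O(N\log^2N)$ can be computed in time $O^*(N)$.*

*Proof.* Order $I$ by the numbers $x_{i1}$ and $J$ by the numbers $y_{j2}$. By Proposition 2.4, the sets

$$J(i):=\{j\mid\alpha_i(y_{j2})\le t\},\qquad I(j):=\{i\mid\beta_j(x_{i1})\le t\} \tag{10}$$

are intervals in these orders, and

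$$c_{ij}\le t\quad\Rightarrow\quad j\in J(i)\text{ and }i\in I(j)\quad\Rightarrow\quad c_{ij}\le2t. \tag{11}$$

Split each interval in (10) into $O(\log N)$ dyadic intervals of positions, called its parts. To dyadic intervals $D\subseteq I$ and $E\subseteq J$, associate the block

$$\{i\in D\mid E\text{ is a part of }J(i)\}\times\{j\in E\mid D\text{ is a part of }I(j)\}. \tag{12}$$

The union of these blocks consists exactly of the pairs satisfying the middle condition of (11). Each index lies in $O(\log N)$ dyadic intervals, so it occurs in $O(\log^2N)$ of the factors in (12). This proves the size bound. Once the intervals (10) are known, the nonempty blocks are found by listing these occurrences and sorting them by $(D,E)$.

We claim that, after the preprocessing of Fact 2.5, any value $K(x_{i1},y_{j2})$ can be computed exactly in time $O^*(1)$. This value is the minimum of

$$g\colon z\mapsto f(x_{i1},z)-zy_{j2}.$$

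The function $g$ is a maximum of affine pieces whose coefficients are integers bounded by some $M=2^{O(L)}$. Its breakpoints therefore lie in $[-2M,2M]$ and are at least $1/(4M^2)$ apart.

Fact 2.5 supplies an active piece at any $z$. If that piece has slope zero, the minimum has been found. Otherwise, bisect $[-2M-1,2M+1]$, keeping a piece of negative slope at the left end and a piece of positive slope at the right end. After $O(L)$ steps, the interval contains exactly one breakpoint. Both pieces are active there, so their intersection gives the minimum. This proves the claim.

Now let $\eta_1<\dots<\eta_p$ be the distinct numbers among the $y_{j2}$. By convexity, the sign of $\alpha_i(\eta_{l+1})-\alpha_i(\eta_l)$ is nondecreasing in $l$. One binary search finds a smallest value, and two more find the ends of $J(i)$. The same procedure finds $I(j)$. In total, $K$ is evaluated $O(N\log N)$ times. ■

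**Remark 2.7** Adding the same large constant to $t$ and to every $u_i$ makes any matrix of the form (5) nonnegative, without changing the set $\{c_{ij}\le t\}$. Nonnegativity is therefore of no help when $\kappa=1$. It is the freedom to take $\kappa>1$ that lets us use the Fenchel–Young inequality.

## 3 Covers in arbitrary dimension

In higher dimensions we argue by induction on $d$. We say that a gap matrix is *$t$-anchored* if one of its rows has all its entries at most $t$. Such a matrix behaves like a matrix of lower dimension.

**Proposition 3.1 (dimension reduction)** *Let $c$ be a $t$-anchored gap matrix of dimension $d\ge1$. In time $O^*(|I|+|J|)$, one can partition $I$ into $O(L)$ sets $I'$ and attach to each of them a threshold $t'$ and a gap matrix of dimension $d-1$ on $I'\times J$, with the following property: any $(t',\kappa)$-covers of these matrices together form a $(t,4\kappa)$-cover of $c$.*

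*Proof.* Suppose that $c_{i_0j}\le t$ for every $j$, and set

$$e_{ij}:=c_{ij}-c_{i_0j}+t=(u_i-u_{i_0}+t)-\langle x_i-x_{i_0},y_j\rangle. \tag{13}$$

Then

$$0\le c_{ij}\le e_{ij}\le c_{ij}+t. \tag{14}$$

Let $w_i$ be the last coordinate of $x_i-x_{i_0}$. On the rows with $w_i=0$, the matrix $e$ is a gap matrix of dimension $d-1$, and we take $t':=2t$. By (14), a $(t',\kappa)$-cover of it is a $(t,2\kappa)$-cover of the same rows of $c$.

Group the other rows by the sign $s$ of $w_i$ and by the integer $l$ with $2^l\le|w_i|<2^{l+1}$. There are $O(L)$ groups. Within a group, the last coordinate contributes $-s\,y_{jd}$ to $e_{ij}/|w_i|$, and this term depends on $j$ only. Thus $(e_{ij}/|w_i|)$ is a gap matrix of dimension $d-1$. We take $t':=2t/2^l$.

If $c_{ij}\le t$, then $e_{ij}/|w_i|\le t'$ by (14). Conversely, if $e_{ij}/|w_i|\le\kappa t'$, then $c_{ij}\le e_{ij}\le4\kappa t$. ■

To separate the anchored part of a matrix from the rest, we need two known results.

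**Fact 3.2 (nets)** (See [11, 18].) *Fix $D\ge1$ and $0<\delta\le1/2$. Given a list of $n$ points in $\mathbb R^D$, one can select $O(\delta^{-1}\log\delta^{-1})$ of them so that every closed halfspace containing more than $\delta n$ members of the list contains a selected one. The constant in this bound depends only on $D$. For fixed $\delta$, the selection takes $O(n)$ arithmetic operations.*

**Fact 3.3 (upper bound theorem)** (See [19].) *For fixed $D$, a polytope in $\mathbb R^D$ with $s$ facets has $O(s^{\lfloor D/2\rfloor})$ vertices.*

**Proposition 3.4 (subdivision)** *Let $c$ be a gap matrix of dimension $d\ge1$, let $t\ge0$, set $k:=\lceil d/2\rceil$, and fix an integer $r\ge2$. In time $O^*(|I|+|J|)$, one can find submatrices of $c$ that together contain every pair with $c_{ij}\le t$, and that consist of*

(i) *$O(r\log r)$ submatrices that are $t$-anchored;*

(ii) *at most $C(r\log r)^k$ submatrices, each with at most $|I|/r$ rows and at most $\lceil|J|/r^k\rceil$ columns.*

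*Here $C$ depends only on $d$, while the constant in the time bound also depends on $r$.*

*Proof.* Apply Fact 3.2 to the points $(x_i,u_i)\in\mathbb R^{d+1}$ with $\delta:=1/((d+2)r)$. Let $R\subseteq I$ be the set of selected indices, so that $|R|=O(r\log r)$. Whenever $c_{ij}\le t$ for some $i\in R$, assign the column $j$ to one such $i$. The columns assigned to a given $i$, together with all rows, form a $t$-anchored submatrix. This gives (i).

Suppose that some columns remain. For $z=(y,v)\in\mathbb R^{d+1}$, set

$$h_i(z):=u_i+v-\langle x_i,y\rangle.$$

For every remaining column $j$, the point $z_j:=(y_j,v_j)$ satisfies $h_i(z_j)>t$ for all $i\in R$. Hence all these points lie in the interior of a polytope

$$Z:=\{z\in Z_0\mid h_i(z)\ge t_i\text{ for all }i\in R\}, \tag{15}$$

where $Z_0$ is a box and each $t_i$ is slightly larger than $t$.

We choose the $t_i$ and the sides of $Z_0$ so that no $d+2$ of the bounding hyperplanes have a common point. This excludes only a bounded number of hyperplanes in the space of offsets. A search through a bounded grid of offsets therefore finds a suitable choice with $O(L)$ bits.

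The polytope $Z$ is then simple, so its barycentric subdivision has $(d+1)!$ simplices for each vertex of $Z$. Since $\lfloor(d+1)/2\rfloor=k$, Fact 3.3 bounds the number of simplices by $O((r\log r)^k)$. Assign each remaining column $j$ to one simplex containing $z_j$.

For $z\in Z$, the condition $h_i(z)\le t$ says that $(x_i,u_i)$ lies in a certain closed halfspace. No $i\in R$ satisfies it, so at most $\delta|I|$ rows do. For a simplex $E$, let $I_E$ be the set of rows $i$ with $h_i\le t$ at some vertex of $E$. Then

$$|I_E|\le(d+2)\delta|I|=|I|/r.$$

If $j$ is assigned to $E$ and $c_{ij}=h_i(z_j)\le t$, then $i\in I_E$, because $h_i$ is affine.

Finally, cut the columns assigned to $E$ into as few groups of at most $\lceil|J|/r^k\rceil$ columns as possible, and pair each group with $I_E$. The total number of groups exceeds the number of simplices by at most $r^k$. This gives (ii). Since $r$ is fixed, the subdivision has bounded complexity, and each row and column is processed in time $O^*(1)$. ■

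We now apply the subdivision once in the primal space and once in the dual space.

**Theorem 3.5** *Fix $d\ge1$ and $\varepsilon>0$, and set $\kappa_d:=2\cdot4^d$. For every gap matrix of dimension $d$ and every $t\ge0$, a $(t,\kappa_d)$-cover can be computed in time $O^*(N^{\omega_d+\varepsilon})$. Its size obeys the same bound.*

*Proof.* We start the induction in dimension $0$. Let $\underline u:=\min_iu_i$. Then

$$c_{ij}=(u_i-\underline u)+(v_j+\underline u),$$

and both summands are nonnegative. The single block on which both are at most $t$ is a $(t,2)$-cover, and it is found in time $O^*(N)$.

Let $d\ge1$ and $k:=\lceil d/2\rceil$. Denote by $T_d(n)$ the time needed for matrices with at most $n$ rows and at most $n$ columns. If $n=1$, we inspect the single entry. Otherwise, we apply Proposition 3.4 to $c$, and then to the transpose of each submatrix of type (ii). This produces two kinds of submatrices.

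First, there are boundedly many submatrices that are $t$-anchored, possibly after transposition. By Proposition 3.1, each of them receives a $(t,4\kappa_{d-1})$-cover from $O(L)$ problems of dimension $d-1$.

Second, there are at most $C^2(r\log r)^{2k}$ submatrices with at most $\lceil n/r^{k+1}\rceil$ rows and at most that many columns. We treat them recursively.

The recursive calls use the original entries and the original threshold. Hence all blocks together form a $(t,\kappa_d)$-cover, regardless of the depth of the recursion. Bit lengths grow, by a constant factor, only when the dimension drops. Since $\omega_d\ge1$ is nondecreasing in $d$, the induction hypothesis gives

$$T_d(n)\le C^2(r\log r)^{2k}\,T_d\big(\lceil n/r^{k+1}\rceil\big)+O^*(n^{\omega_d+\varepsilon}). \tag{16}$$

We have $(k+1)\omega_d=2k$, so we can fix $r$ so large that

$$C^2(r\log r)^{2k}\le\tfrac12\,r^{(k+1)(\omega_d+\varepsilon)}.$$

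Round $n$ up to a power of $r^{k+1}$ and iterate (16). The contributions of successive levels form a geometric series, and therefore $T_d(n)=O^*(n^{\omega_d+\varepsilon})$. ■

## 4 Sparse networks and optimal transport

From now on,

$$(T,\kappa):=(N,2)\ \text{ if }d=2,\qquad(T,\kappa):=(N^{\omega_d+\varepsilon},\kappa_d)\ \text{ otherwise}. \tag{17}$$

Covers at all scales combine into a multiplicative approximation of the whole matrix.

**Proposition 4.1** *Let $c$ be a gap matrix of dimension $d$ with integer data, and let $G=2^{O(L)}$ be a power of two. In time $O^*(T)$, one can compute blocks $B$ with integer prices $p(B)\in[0,G]$ such that the numbers $\hat c_{ij}:=\min\{p(B)\mid(i,j)\in B\}$ satisfy*

$$\min\Big\{\frac{c_{ij}}{2\kappa},\,G\Big\}\le\hat c_{ij}\le c_{ij}\qquad(i\in I,\ j\in J). \tag{18}$$

*If $d=2$, the family of blocks has size $O(NL\log^2N)$.*

*Proof.* For each $t\in\{0,1,2,4,\dots,G\}$, compute a $(t,\kappa)$-cover by Theorem 2.6 or Theorem 3.5, and give its blocks the price $\lceil t/2\rceil$. Add the block $I\times J$ with price $G$. A pair in a block of level $t$ has $c_{ij}\le\kappa t$, which proves the left inequality.

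If $c_{ij}\le G$, let $t$ be the smallest level with $c_{ij}\le t$. The pair is covered at that level, and $\lceil t/2\rceil\le c_{ij}$ because $c_{ij}$ is an integer. If $c_{ij}>G$, use the block $I\times J$. This proves the right inequality. ■

**Fact 4.2** (See [6], which derandomizes [8].) *Consider a feasible minimum-cost flow problem on a directed graph with $m$ arcs, whose demands, capacities and costs are integers of absolute value at most $W$. An integral optimal flow can be computed deterministically in time $m^{1+o(1)}(\log W)^{O(1)}$.*

We use this for uncapacitated graphs without negative cycles. Such a problem has an acyclic optimal flow, so the total supply may serve as the capacity of every arc.

**Proposition 4.3** *Let blocks and prices be as in Proposition 4.1, and let the masses be integers. Two applications of Fact 4.2, on graphs with $O^*(T)$ arcs, and further time $O^*(T)$ yield an integral plan $\pi$ and integers $\varphi_i,\psi_j$ of absolute value at most $2NG$ such that*

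$$\varphi_i+\psi_j\le\hat c_{ij}\ \text{ for all }i,j,\qquad\sum_i\mu_i\varphi_i+\sum_j\nu_j\psi_j=\sum_{i,j}\hat c_{ij}\pi_{ij}. \tag{19}$$

*Proof.* Take one vertex for each row, each column and each block. For $B=I'\times J'$, insert arcs $i\to B$ of cost $p(B)$ for $i\in I'$, and arcs $B\to j$ of cost $0$ for $j\in J'$. Compute an integral optimal flow with supplies $\mu_i$ and demands $\nu_j$, and call its cost $\sigma$.

At each block, match incoming flow to outgoing flow greedily. Every step exhausts an arc, so the number of steps is at most the number of arcs. The result is an integral plan $\pi$ with $\sum\hat c_{ij}\pi_{ij}\le\sigma$.

The residual graph consists of all arcs together with the reversals, at negated cost, of the arcs that carry flow. It has no negative cycle. Let $h(w)$ be the least cost of a path in it that ends at $w$, the empty path included. For every original arc $w\to w'$, the difference $h(w')-h(w)$ is at most the cost of the arc, with equality if the arc carries flow.

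Set $\varphi_i:=-h(i)$ and $\psi_j:=h(j)$. The inequalities in (19) follow. Summing over the flow gives

$$\sigma=\sum_i\mu_i\varphi_i+\sum_j\nu_j\psi_j=\sum_{i,j}(\varphi_i+\psi_j)\pi_{ij}\le\sum_{i,j}\hat c_{ij}\pi_{ij}\le\sigma,$$

which proves the equality in (19). Every arc of nonzero cost touches a row vertex, so $|h|\le2NG$.

It remains to compute $h$. Add to the residual graph a root with arcs of cost $0$ to all vertices. Then $h$ is the distance from the root. Use Fact 4.2 to ship one unit from the root to every other vertex. By complementary slackness, each arc $w\to w'$ used by this flow has cost $h(w')-h(w)$. Every vertex is reachable from the root along such arcs, so one graph search determines $h$. ■

Our main result follows by iterating this step.

**Theorem 4.4 (exact transport)** *Let $x_i,y_j\in\mathbb Z^d$ be $N$ points in total, with positive integer masses $\mu_i,\nu_j$ of equal sums. Suppose that the coordinates and the total mass are bounded by $\Delta$. Then one can compute an integral optimal plan $\pi$, as a list of its nonzero entries, and integers $u_i,v_j$ of $O(L)$ bits such that*

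$$u_i+v_j\ge\langle x_i,y_j\rangle\ \text{ for all }i,j,\quad\text{with equality if }\pi_{ij}>0. \tag{20}$$

*The running time is as follows.*

(i) *If $d=2$, it is $O^*(N^{1+o(1)})$. More precisely, the algorithm solves $O(L)$ minimum-cost flow problems with $O(NL\log^2N)$ arcs each, and uses further time $O^*(N)$.*

(ii) *For every fixed $d\ge1$ and $\varepsilon>0$, it is $O^*(N^{\omega_d+\varepsilon})$.*

*Proof.* Let $V$ be the maximum of $\sum\pi_{ij}\langle x_i,y_j\rangle$ over all plans. It is an integer, since it is attained at an integral plan. We maintain integer vectors $u,v$ for which the matrix (5) is nonnegative. Their duality gap is the nonnegative integer

$$\gamma:=\sum_i\mu_iu_i+\sum_j\nu_jv_j-V=\min_\pi\sum_{i,j}c_{ij}\pi_{ij}. \tag{21}$$

Start with $u_i=0$ and $v_j=d\lceil\Delta\rceil^2$. Let $G$ be the least power of two with $G\ge2d\lceil\Delta\rceil^3$, so that $\gamma\le G$.

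In each round, apply Propositions 4.1 and 4.3 to the current matrix $c$. Let $\sigma\ge0$ be the common value in (19). We claim that

$$\sigma\ge\frac{\gamma}{2\kappa}. \tag{22}$$

If $\hat c_{ij}\ge G$ for some pair in the support of $\pi$, then $\sigma\ge G\ge\gamma$, because $\pi$ is integral. Otherwise, (18) gives $\hat c_{ij}\ge c_{ij}/(2\kappa)$ on the support of $\pi$, and (22) follows from (21).

If $\sigma=0$, then $\hat c$ vanishes on the support of $\pi$. By (18), so does $c$. Hence (20) holds, the plan $\pi$ is optimal, and we stop.

If $\sigma>0$, we replace $(u,v)$ by $(u-\varphi,v-\psi)$. The new matrix is nonnegative, since

$$\varphi_i+\psi_j\le\hat c_{ij}\le c_{ij}.$$

The new duality gap is $\gamma-\sigma$, and

$$0\le\gamma-\sigma\le\Big(1-\frac1{2\kappa}\Big)\gamma.$$

After $O(\kappa\log G)=O(L)$ rounds the integer $\gamma$ is zero, and the next round has $\sigma=0$. Each round changes $u$ and $v$ by at most $2NG$ per entry, so the data keep $O(L)$ bits throughout. The time bounds now follow from Propositions 4.1 and 4.3 and Fact 4.2, with $\varepsilon/2$ in place of $\varepsilon$ in (17). ■

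**Remark 4.5** By (20), the function $x\mapsto\max_j(\langle x,y_j\rangle-v_j)$ is an antiderivative of the operator with graph $\{(x_i,y_j)\mid\pi_{ij}>0\}$. With unit masses, $\pi$ is a perfect matching of least total squared length.

## 5 Rockafellar functions and symmetric antiderivatives

The antiderivative in Remark 4.5 depends on choices made by the algorithm. We now compute the canonical antiderivatives (2).

**Theorem 5.1** *Let $A$ have a graph of $N$ points in $\mathbb Z^d\times\mathbb Z^d$, with coordinates bounded by $\Delta$, and let $S$ be a nonempty set of indices. Within the time bounds of Theorem 4.4, one can do the following.*

(i) *Decide whether $A$ is cyclically monotone and, if it is not, return a closed chain of positive weight.*

(ii) *If $A$ is cyclically monotone, compute exactly all coefficients $r_1,\dots,r_N$ of $R_{A,S}$ in (2).*

*Proof.* (i): Apply Theorem 4.4 to $x_i=a_i$ and $y_j=a_j^*$ with unit masses. The plan obtained is a permutation. Closed chains split into simple cycles, and so do permutations. Hence $A$ is cyclically monotone if and only if the identity permutation is also optimal, which we test by comparing the two values. If the identity is not optimal, one of the cycles of the computed permutation has positive weight.

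(ii): Since the identity is optimal, (20) forces $u_j+v_j=\langle a_j,a_j^*\rangle$ for every $j$. Therefore

$$c_{ij}=u_i-u_j-\langle a_i-a_j,a_j^*\rangle. \tag{23}$$

Call an integer vector $u$ *admissible* if the matrix (23) is nonnegative and $u_s\ge0$ for every $s\in S$. In that case (23) is a gap matrix with integer data. After adding a constant, the vector supplied by Theorem 4.4 is admissible.

For any admissible $u$, summing (23) along chains gives

$$u_i-r_i=\min\Big\{u_{i_0}+\sum_{l=0}^{p-1}c_{i_{l+1}i_l}\ \Big|\ p\ge0,\ i_0\in S,\ i_p=i\Big\}\ge0. \tag{24}$$

Chains with $p=1$ show that we can fix a power of two $G=2^{O(L)}$ that bounds all the initial differences $u_i-r_i$.

In each round, apply Proposition 4.1 to (23). Let $\delta_i$ be the minimum in (24) with $\hat c$ in place of $c$. To compute it, form a graph on the indices and the blocks. For $B=I'\times J'$, insert arcs $j\to B$ of length $p(B)$ for $j\in J'$, and arcs $B\to i$ of length $0$ for $i\in I'$. Dijkstra's algorithm, started from $S$ with the initial labels $u_s$, finds all $\delta_i$ in time $O^*(T)$.

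A chain that contains a step with $\hat c\ge G$ has length at least $u_i-r_i$. On every other chain, (18) loses at most the factor $2\kappa$. Hence

$$\delta_i\ge\frac{u_i-r_i}{2\kappa}.$$

Moreover, $\delta_i-\delta_j\le\hat c_{ij}\le c_{ij}$ for all $i,j$, and $\delta_s\le u_s$ for $s\in S$. Thus $u-\delta$ is admissible, and we replace $u$ by it.

In every round, each of the nonnegative integers $u_i-r_i$ drops to at most $1-1/(2\kappa)$ times its previous value. After $O(L)$ rounds, we have $u=r$. ■

**Corollary 5.2** *Let $A$ be as in Theorem 5.1 and cyclically monotone. The functions $m_A$ and $m_{A^{-1}}$, which determine the primal-dual symmetric antiderivative $\mathfrak m_A$ through (3), can be computed exactly as maxima of $N$ affine functions each. The time is $O^*(N^{1+o(1)})$ if $d=2$, and $O^*(N^{\omega_d+\varepsilon})$ for every fixed $d$ and $\varepsilon>0$.*

*Proof.* Apply Theorem 5.1 to $A$ and to $A^{-1}$, with $S$ the full index set. ■

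Our last result indicates what a better exponent would require.

**Proposition 5.3** *Let $d\ge2$, let $P,Q\subset\mathbb Z^{d-1}$ be finite and nonempty, and let $\rho\in\mathbb Z$. Let the graph of $A$ consist of the pairs*

$$\big((p,1),\,(2p,-\|p\|^2)\big)\quad(p\in P),\qquad\big(0,\,(2z,\rho-\|z\|^2)\big)\quad(z\in Q). \tag{25}$$

*Then $A$ is cyclically monotone if and only if $\|p-z\|^2\ge\rho$ for all $p\in P$ and $z\in Q$.*

*Proof.* The closed chain through the two pairs belonging to $p$ and $z$ has weight $\rho-\|p-z\|^2$. This proves necessity.

Conversely, assume the inequalities, and let $f$ be the support function of the range of $A$. Every element of the range is a subgradient of $f$ at $0$. At the point $(p,1)$, the slope belonging to $p'\in P$ takes the value $\|p\|^2-\|p-p'\|^2$. The slope belonging to $z\in Q$ takes the value $\|p\|^2+\rho-\|p-z\|^2$. So the slope belonging to $p$ attains the maximum, and it is a subgradient there. Thus $f$ is an antiderivative of $A$, and $A$ is cyclically monotone. ■

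**Remark 5.4** By binary search on $\rho$, a test for cyclic monotonicity in dimension $d$ computes the least distance between two integer point sets in dimension $d-1$. For even $d$, we have $\omega_d=\omega_{d-1}$. Lowering the exponent in Theorem 4.4 or Theorem 5.1 for an even $d\ge4$ would therefore lower, for integer inputs, the closest pair exponent of [2]. For $d=4$, this is the exponent $4/3$ in three-dimensional space. In the plane, the exponent $1$ is optimal because the input must be read.

**Remark 5.5** Our running times depend polynomially on the bit length, and we claim no bound for arbitrary real inputs. The results are asymptotic and rely on Fact 4.2. The planar reduction itself uses only a power diagram, binary search and sorting, and it can be combined with any exact minimum-cost flow solver.
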